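# A short convex hull proof for the single arc design set with set-ups, constant capacities and $n\le 2\lfloor d/c\rfloor$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agra, Doostmohammadi and Louveaux described the convex hull of the single arc design set with set-ups when the $n$ flows have a common capacity $c$, the batch size $d>c$ is not a multiple of $c$, and $n\le 2\lfloor d/c\rfloor$. We give a short, direct proof of their theorem. A point satisfying the inequalities is split explicitly between two consecutive values of the integer variable, and its part with one batch is lifted to a bipartite matching polytope. The only external result used is the integrality of that polytope.

*Keywords:* Mixed integer programming; Convex hull; Flow cover inequalities; Total unimodularity

## 1. Introduction

This note concerns the mixed integer set

$$X=\Big\{(x,z,y)\in\mathbb R^n_+\times\{0,1\}^n\times\{0,\dots,U\}\ \Big|\ \sum_{j\in N}x_j\le dy,\ \ x_j\le cz_j,\ \ z_j\le y,\ j\in N\Big\},$$

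where $N=\{1,\dots,n\}$ and $c,d,U$ are positive integers such that $c<d<nc$, $U\le\lceil nc/d\rceil$, and $d$ is not a multiple of $c$. These are the standing assumptions of the constant capacitated case in Agra et al. [2].

Let $P=\operatorname{conv}(X)$. We write $v(S)=\sum_{j\in S}v_j$ and $(\alpha)^+=\max\{\alpha,0\}$. We set $q=\lfloor d/c\rfloor$ and $r=d-qc$, so that $0<r<c$ and

$$d=q(c-r)+(q+1)r. \tag{1}$$

Two restrictions of $X$ are classical. Fixing $y$ gives a single node fixed-charge network set, whose convex hull Padberg et al. [7] described by flow cover inequalities. Fixing $z_j=1$ for all $j$ leads to the single arc design set, for which Magnanti et al. [6] obtained a description by arc residual capacity inequalities. Agra and Doostmohammadi [1] described $P$ when $U=1$.

For $n\le 2q$, Agra et al. [2, Theorem 3.4] proved that $P$ is described by the trivial inequalities and two further families. Their proof follows a technique of Lovász. It takes an arbitrary objective function, compares the optimal values for $y=0,1,2$, classifies the optimal extreme points, and finds in each case an inequality that is tight at all of them. One of the cases is settled by citing [1].

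We prove the same theorem by decomposing a given point. The argument needs no objective function and no classification of the extreme points of $P$. It does not use the convex hull results of [1, 6, 7]: the one we need, that of [7], is proved in a few lines.

Two ingredients have precedents. Encoding extreme points in an extended formulation and then projecting is a classical method, applied to constant capacity flow sets by Wolsey and Yaman [8, 9], among others. The threshold set $J$ in our main proof is the set with which Atamtürk and Rajan [3] separate residual capacity inequalities (see also [4, Section 3.1]). Our observation is that splitting a point at this threshold turns the inequalities of [2] into exactly those of [7].

Section 2 treats the restriction $y=1$. Section 3 states the inequalities and proves that they describe $P$ when $n\le 2q$. Section 4 contains some closing remarks.

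## 2. The case $y=1$

Define

$$T=\{(x,z)\in\mathbb R^n\times\mathbb R^n\mid 0\le x_j\le cz_j,\ z_j\le 1,\ j\in N\}.$$

Thus $T$ is a product of $n$ triangles, each with vertices $(0,0)$, $(0,1)$ and $(c,1)$. On $T$ we have $x_j-rz_j\le(c-r)z_j\le c-r$. Let

$$X_{y=1}=\{(x,z)\in T\mid z\in\{0,1\}^n,\ x(N)\le d\},\qquad P_{y=1}=\operatorname{conv}(X_{y=1}).$$

We use the following form of bipartite matching integrality [5]. Suppose that the rows of a $0/1$ matrix $A$ can be divided into two groups so that each column has at most one 1 in each group. Then $A$ is totally unimodular, and $\{w\ge0\mid Aw\le h\}$ has integer vertices for every integer vector $h$.

The next result is due to Padberg et al. [7]. It holds for every $n$.

**Proposition 2.1.** *A point $(x,z)\in T$ belongs to $P_{y=1}$ if and only if $x(N)\le d$ and*

$$x(S)-rz(S)\le q(c-r),\qquad S\subseteq N. \tag{2}$$

*Proof.* Let $(x,z)\in X_{y=1}$. If $z(S)\le q$, the left-hand side of (2) is at most $(c-r)z(S)\le q(c-r)$. Otherwise it is at most $d-(q+1)r=q(c-r)$. This proves necessity.

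For sufficiency, consider the polytope $M$ of vectors $(a,b,e)\in\mathbb R_+^{3n}$ such that

$$a_j+b_j+e_j\le1,\ \ j\in N,\qquad\quad a(N)\le q,\qquad b(N)\le1. \tag{3}$$

The variables $a_j,b_j,e_j$ indicate that $j$ is set up and carries flow $c$, $r$ or $0$, respectively. Each variable occurs in one of the first $n$ constraints and in at most one of the last two, so $M$ has integer vertices. The linear map

$$(a,b,e)\mapsto(ca+rb,\ a+b+e)$$

sends these vertices into $X_{y=1}$, because $qc+r=d$. Hence it sends $M$ into $P_{y=1}$, and it suffices to find a preimage of $(x,z)$ in $M$.

Put $\ell_j=(x_j-rz_j)^+/(c-r)$. Inequality (2) for $S=\{j\mid \ell_j>0\}$ gives $\ell(N)\le q$, and $z_j\ge x_j/c$ gives $\ell_j\le x_j/c$. Moving continuously from $\ell$ to $x/c$, we therefore find a vector $a$ with

$$\ell\le a\le x/c,\qquad a(N)=\min\{q,\ x(N)/c\}.$$

Define $b=(x-ca)/r\ge0$ and $e=z-a-b$. Then $(a,b,e)$ is mapped to $(x,z)$, and $a_j+b_j+e_j=z_j\le1$. Moreover,

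$$re_j=(c-r)a_j-(x_j-rz_j)\ge0,\qquad r\,b(N)=(x(N)-qc)^+\le r.$$

So $(a,b,e)\in M$. □

## 3. The case $n\le 2\lfloor d/c\rfloor$

Throughout this section we assume $q+1\le n\le 2q$. In particular $nc<2d$ and $U\in\{1,2\}$.

### 3.1. Valid inequalities for $P$

Consider the system

$$0\le x_j\le cz_j,\quad z_j\le1,\quad z_j\le y,\quad y\le U,\qquad j\in N, \tag{4}$$

$$x(N)\le dy, \tag{5}$$

$$x(S)-rz(S)\le q(c-r)y,\qquad S\subseteq N, \tag{6}$$

$$x(S)\le d(2-y)+c|S|(y-1),\qquad S\subseteq N, \tag{7}$$

$$x(S)-rz(S)\le(c-r)\big(q(2-y)+|S|(y-1)\big),\qquad S\subseteq N. \tag{8}$$

Inequalities (5) and (6) interpolate between $y=0$ and $y=1$, while (7) and (8) interpolate between $y=1$ and $y=2$.

**Proposition 3.1.** *If $n\le 2q$, inequalities (4)–(8) are valid for $X$.*

*Proof.* Only (6)–(8) need checking. For $y=0$ their left-hand sides vanish, and their right-hand sides are nonnegative because $|S|\le2q$. For $y=1$ they reduce to (2) and $x(S)\le d$. For $y=2$ they follow from $x(S)\le c|S|$ and $x(S)-rz(S)\le(c-r)|S|\le 2q(c-r)$. □

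### 3.2. The complete description

**Theorem 3.1.** *Assume that $c<d<nc$, $d$ is not a multiple of $c$, $n\le2\lfloor d/c\rfloor$ and $U\in\{1,2\}$. Then $P$ is the set of solutions of (4)–(8). The description remains complete if we keep*

- *$z_j\le 1$ only when $U=2$, and (5) only when $n\ge q+2$;*
- *(6) and (8) only for $|S|\ge q+1$, and (7) only for $|S|\ge q+2$.*

*Proof.* By Proposition 3.1, $P$ satisfies the system. Conversely, let $(x,z,y)$ satisfy (4)–(8). Then $(x,z)\in T$ and $0\le y\le U$. Note that $P$ contains the origin and $P_{y=1}\times\{1\}$.

*Case 1: $y\le1$.* If $y=0$, the point is the origin. Otherwise $(x,z)/y$ belongs to $T$ by (4), and to $P_{y=1}$ by (5), (6) and Proposition 2.1. So $(x,z,y)$ lies on the segment from the origin to a point of $P_{y=1}\times\{1\}$.

*Case 2: $y>1$.* Here $U=2$. Every vertex of $T$ has binary $z$ and satisfies $x(N)\le nc<2d$, so $T\times\{2\}\subseteq P$. This settles $y=2$.

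Now let $t=y-1\in(0,1)$ and $J=\{j\in N\mid x_j>ct\}$. We write

$$(x,z)=(1-t)(x',z')+t(x'',z''),\qquad (x',z'),\,(x'',z'')\in T,$$

one index at a time.

- For $j\in J$, take $(x_j'',z_j'')=(c,1)$ and $(x_j',z_j')=(x_j-ct,\ z_j-t)/(1-t)$. Then $0<x'_j\le cz'_j\le c$.
- For $j\notin J$, take $x'_j=0$ and $x''_j=x_j/t\le c$. As $z'_j$ ranges over $[0,1]$ and $z''_j$ over $[x''_j/c,1]$, the combination $(1-t)z'_j+tz''_j$ covers the interval $[x_j/c,1]$. Choose them so that it equals $z_j$.

Since $2-y=1-t$, inequalities (7) and (8) give

$$x'(N)=\frac{x(J)-ct|J|}{1-t}\le d$$

and, for every $S\subseteq J$,

$$x'(S)-rz'(S)=\frac{x(S)-rz(S)-(c-r)t|S|}{1-t}\le q(c-r).$$

An index $j\notin J$ has $x'_j-rz'_j\le0$, so the last bound extends to all $S\subseteq N$. By Proposition 2.1, $(x',z')\in P_{y=1}$. Therefore

$$(x,z,y)=(1-t)(x',z',1)+t(x'',z'',2)\in P.$$

It remains to derive the discarded inequalities from those that are kept.

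- If $U=1$, then $z_j\le y\le1$.
- If $|S|\le q$, then (6) follows from $x_j-rz_j\le(c-r)z_j\le(c-r)y$. Since $y\le2$, the right-hand sides of (7) and (8) are at least $c|S|$ and $(c-r)|S|$, respectively, so these two follow from (4) as well.
- If $|S|=q+1$, adding $rz(S)\le(q+1)r$ to (8) gives (7), by (1).
- If $n=q+1$, adding $rz(N)\le(q+1)ry$ to (6) for $S=N$ gives (5), again by (1). □

**Remark 3.1.** Theorem 3.1 is Theorem 3.4 of [2], where $r$ is denoted by $r_1$. The two lists of inequalities correspond as follows.

- The retained inequalities among (4) and (5) are those of [2, Proposition 2.3]. The condition $nc>d+c$ there is equivalent to $n\ge q+2$.
- For $|S|\ge q+1$, inequality (7) reads $x(S)\le d+r(S)(y-1)$ with $r(S)=c|S|-d$. This is [2, (15)], and its facet condition $r(S)>c$ is $|S|\ge q+2$. For $|S|\le q$, inequality [2, (15)] is $x(S)\le c|S|y$, which follows from (4).
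- Family [2, (20)] is $x(S)-rz(S)\le(c-r)\big(q+k(y-1)\big)$. Its case (i), with $k=q$ and $|S|\ge q+1$, is (6). Its case (ii), with $k=|S|-q\in\{1,\dots,q-1\}$, is (8) for $q+1\le|S|<2q$. For $|S|=2q$, inequalities (6) and (8) coincide.

## 4. Conclusions

For constant capacities and $n\le2\lfloor d/c\rfloor$, the description of $P$ in [2] comes from applying the flow cover description of $P_{y=1}$ twice. It is applied after a scaling when $y\le1$, and after removing up to $c(y-1)$ units from each flow when $y>1$.

The bound on $n$ cannot be dropped for this system. Suppose that $U\ge2$ and $n\ge2q+1$, and let $|S|=2q+1$. Take $y=2$, set up exactly the indices of $S$, and give flow $c$ to $2q$ of them and flow $\min\{c,2r\}$ to the last. This point belongs to $X$ and violates (6). Valid inequalities for larger $n$ are given in [2], and we make no claim about a complete description in that range.
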